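\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\oA}{\overline{A}}
\newcommand{\ob}{\overline{b}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Exact Formula and Optimal Conic Bounds for Radius of Robust Feasibility of Uncertain Linear Conic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
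\maketitle

\begin{abstract}
The radius of robust feasibility measures how much data uncertainty a conic program tolerates before its robust counterpart becomes infeasible. Goberna, Jeyakumar and Li enclosed it between two bounds whose ratio deteriorates with the dimension. We first replace these bounds by an equality that holds for every proper cone $K\subset\R^m$. We then ask how large a conic program must be to estimate the radius with a prescribed ratio $\tau$ for all cones. The least number of constraints in $K$ or $K^*$ is $me^{h}$, up to a factor polynomial in $2+h$, where $h=m\Psi(\tau)$ and $\Psi$ is the rate function of a random sign. In particular, the best ratio with $N$ constraints is $(1+o(1))\sqrt{2\ln(N/m)/m}$ when $N/m\to\infty$ and $\ln N=o(m)$. For second-order cone programs, one second-order cone program gives the radius exactly. For semidefinite programs, a small semidefinite program gives the ratio $2/\pi$, and any better constant is NP-hard to achieve.
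\end{abstract}

\section{Introduction}

We study the linear conic program
\[
(P)\qquad \min_{x\in\R^n}\ c^Tx\quad\text{s.t.}\quad Ax+b\in-K,
\]
where $A=[a_1\mid\dots\mid a_m]^T$, $b\in\R^m$, and $K\subset\R^m$ is a \emph{proper} cone, that is, closed, convex, pointed and with nonempty interior. The main examples are linear programs (LPs), second-order cone programs (SOCPs) and semidefinite programs (SDPs).

\medskip\noindent(\textbf{Uncertainty sets}) Each row $(a_i,b_i)$ is only known to lie in a Euclidean ball of radius $r_i$ around its nominal value $(\overline a_i,\ob_i)$. The robust feasible set is
\[
F_r(\oA,\ob)=\{x: Ax+b\in-K\text{ whenever }(a_i,b_i)\in(\overline a_i,\ob_i)+r_i\mathbb B_{n+1}\text{ for all }i\},
\]
and the \emph{radius of robust feasibility} (RRF) is
\[
\rho(\oA,\ob)=\sup\{\alpha\ge0:F_{\alpha1_m}(\oA,\ob)\ne\emptyset\}.
\]

Exact formulas for the RRF are known for LPs \cite{GJLV}, and mixed-integer problems are treated in \cite{LST}. The conic case was taken up by Goberna, Jeyakumar and Li \cite{GJL}. They fix a \emph{compact base} of the dual cone $K^*$, meaning a compact convex set $\cB$ with $0_m\notin\cB$ and $K^*=\R_+\cB$, and form the epigraphical set
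\[
E(\oA,\ob,\cB)=\{(\oA^T\lambda,s):\lambda\in\cB,\ s\ge-\ob^T\lambda\}.
\]
Their main result \cite[Theorem 3.1]{GJL} can be written as
\begin{equation}\label{old}
\frac{\dist(0_{n+1},E(\oA,\ob,\cB))}{\max_{\lambda\in\cB}\|\lambda\|_1}
\le\rho(\oA,\ob)\le
\frac{\dist(0_{n+1},E(\oA,\ob,\cB))}{\min_{\lambda\in\cB}\|\lambda\|_1}.
\end{equation}
We call the quotient of a lower bound by an upper bound their \emph{ratio}. The ratios obtained in \cite{GJL} are $1$ for LPs, $1/(\sqrt{m-1}+1)$ for SOCPs, and $2/(q^{3/2}(q+1))$ for SDPs of order $q$. Wang, Li, Chen and Al-Homidan \cite{WLCA} later treated convex conic programs. For general cones under ball uncertainty they also give lower and upper bounds through an epigraphical set.

As we shall see, computing the RRF is related to maximizing the $\ell_1$-norm over a convex body. For that problem, Khot and Naor \cite{KN}, answering a question from \cite{BGK}, showed that the best ratio in randomized oracle-polynomial time has order $\sqrt{\ln m/m}$. Our general result concerns single conic programs instead of oracle algorithms. It covers every ratio and identifies the leading constant.

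Our contributions are the following.
\begin{description}
\item[(i)] We prove an exact formula for the RRF for every proper cone (Theorem \ref{exact}). It also gives the best possible constants in \eqref{old} for bases cut out by a hyperplane.
\item[(ii)] For every $\tau\in(0,1]$ we give a conic program that estimates the RRF with ratio $\tau$ for all cones. We prove that its number of cone constraints is essentially the least possible (Theorem \ref{optimal}). The lower bound needs no complexity assumption.
\item[(iii)] We improve the ratio to $1$ for SOCPs and to $2/\pi$ for SDPs, and show that $2/\pi$ is optimal unless $\mathrm P=\mathrm{NP}$. The SDP results follow by combining (i) with theorems from \cite{BN,BRS,LRS,Nes}.
\end{description}

Section 2 contains preliminaries. Sections 3, 4 and 5 establish (i), (ii) and (iii), and Section 6 concludes. The appendix proves a geometric lemma used in Section 4.

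\section{Preliminaries and Admissible Radii}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_d$ for its closed unit ball, $1_d$ for the vector of ones, $e_i$ for the canonical basis vectors, and $Q_d=[-1,1]^d$. As in \cite{GJL}, the nominal problem is always assumed to be feasible. Put
\[
W=\{(y,t)\in\mathbb B_{n+1}:t\ge0\},\qquad v(y,t)=-\oA y-t\ob .
\]
For a compact base $\cB$ of $K^*$, let $\phi_\cB(v)=\min_{\lambda\in\cB}\lambda^Tv$. Thus $\phi_\cB(v)\ge0$ if and only if $v\in K$.

The admissible set $C(\oA,\ob)=\{r\in\R^m_+:F_r(\oA,\ob)\neq\emptyset\}$ was introduced in \cite{GJL}, where it was observed to be radiant. It is in fact convex.

\begin{proposition}[\textbf{Convex description of admissible radii}]\label{hom}
A vector $r\in\R^m_+$ belongs to $C(\oA,\ob)$ if and only if
\begin{equation}\label{box}
v(y,t)+\textstyle\prod_{i=1}^m[-r_i,r_i]\subseteq K\quad\text{for some }(y,t)\in W\text{ with }t>0 .
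\end{equation}
Consequently $C(\oA,\ob)$ is convex, and
\begin{equation}\label{primal}
\rho(\oA,\ob)=\max\{\alpha\ge0:(y,t)\in W,\ v(y,t)+\alpha Q_m\subseteq K\}.
\end{equation}
\end{proposition}

\begin{proof}
The rows vary independently, and the perturbation of $a_i^Tx+b_i$ fills the interval $\|(x,1)\|\,[-r_i,r_i]$. Hence $x\in F_r(\oA,\ob)$ if and only if
\[
v(x,1)+\|(x,1)\|\textstyle\prod_i[-r_i,r_i]\subseteq K.
\]
Dividing by $\|(x,1)\|$ gives \eqref{box}. Conversely, if \eqref{box} holds, then $x=y/t$ is robust feasible because $\|(x,1)\|\le1/t$. The conditions in \eqref{box} are jointly convex in $(y,t,r)$, so $C(\oA,\ob)$ is convex.

The feasible set in \eqref{primal} is nonempty and closed, and it is bounded since $K\ne\R^m$. Let $(y,t,\alpha)$ be a maximizer. By \eqref{box}, $\rho(\oA,\ob)\le\alpha$. Nominal feasibility provides a feasible triple $(y_0,t_0,0)$ with $t_0>0$. Convex combinations of the two triples show that $(1-\epsilon)\alpha1_m\in C(\oA,\ob)$ for all $\epsilon\in(0,1)$. Thus $\rho(\oA,\ob)\ge\alpha$.
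\end{proof}

\begin{proposition}[\textbf{Distance to an epigraphical set}]\label{distance}
For every compact base $\cB$ of $K^*$,
\[
\dist(0_{n+1},E(\oA,\ob,\cB))=\max_{(y,t)\in W}\phi_\cB(v(y,t)).
\]
\end{proposition}

\begin{proof}
For fixed $\lambda$,
\[
\max_{(y,t)\in W}\lambda^Tv(y,t)=\big\|(\oA^T\lambda,\max\{0,-\ob^T\lambda\})\big\|
=\min_{s\ge-\ob^T\lambda}\|(\oA^T\lambda,s)\|.
\]
Minimize over $\lambda\in\cB$, and apply the minimax theorem to this bilinear function on the compact convex sets $\cB$ and $W$.
\end{proof}

\section{Exact Formula for Radius of Robust Feasibility}

The bases used in \cite{GJL} have the form $\cB_w=\{\lambda\in K^*:w^T\lambda=1\}$ with $w\in\inte K$. We call them \emph{flat}. The exact formula uses a base which in general is not flat.

\begin{definition}[\textbf{$\ell_1$-base}]
The \emph{$\ell_1$-base} of $K^*$ is $\cN=\conv\{\lambda\in K^*:\|\lambda\|_1=1\}$.
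\end{definition}

The set $\cN$ is compact and convex, and it generates $K^*$. It does not contain $0_m$, because $w^T\lambda>0$ on $\cN$ for any $w\in\inte K$. So it is a compact base.

\begin{theorem}[\textbf{Exact formula for the RRF}]\label{exact}
For every proper cone $K$,
\[
\rho(\oA,\ob)=\max_{(y,t)\in W}\phi_\cN(v(y,t))=\dist(0_{n+1},E(\oA,\ob,\cN)).
\]
\end{theorem}

\begin{remark}
We make two comments before the proof.
\begin{itemize}
\item (Relation to earlier formulas) For $K=\R^m_+$, the set $\cN$ is the unit simplex, and we recover the formula of \cite{GJLV}. For general $K$, the theorem says that the lower bound in \eqref{old} is always exact for the base $\cN$. Minimax arguments of this kind are standard in the study of condition measures of conic systems; see \cite{PR}.
\item (Other uncertainty sets) Suppose that $\mathbb B_{n+1}$ is replaced in the uncertainty sets by an origin-symmetric convex body $Z$, such as a polytope. Then Proposition \ref{hom} holds, with the same proof, for $W=\{(y,t)\in Z^\circ:t\ge0\}$, where $Z^\circ$ is the polar of $Z$. The first equality above, Theorem \ref{optimal}(a), Corollary \ref{socp} and Theorem \ref{sdp}(a) hold with this $W$ too. For symmetric sets, this gives an extension asked for in \cite[Section 5]{GJL}.
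\end{itemize}
\end{remark}

\begin{proof}
Let $\alpha\ge0$. Since $K=K^{**}$, the inclusion $v+\alpha Q_m\subseteq K$ holds if and only if $\lambda^Tv\ge\alpha\|\lambda\|_1$ for all $\lambda\in K^*$. A linear function has the same minimum on a compact set as on its convex hull. Therefore
\begin{equation}\label{margin}
v+\alpha Q_m\subseteq K\iff\phi_\cN(v)\ge\alpha .
\end{equation}
The first equality now follows from \eqref{primal}, and the second from Proposition \ref{distance}.
\end{proof}

We shall often use the data $\oA=0$, $\ob=-v$ with $v\in K$. For these,
\begin{equation}\label{const}
\rho(0,-v)=\phi_\cN(v),\qquad \dist(0_{n+1},E(0,-v,\cB))=\phi_\cB(v).
\end{equation}

\begin{corollary}[\textbf{Best constants for a flat base}]\label{flat}
Let $\cB=\cB_w$. In the upper bound of \eqref{old}, $\min_{\lambda\in\cB}\|\lambda\|_1$ can be replaced by the infimum $\ell$ of $\|\lambda\|_1$ over the extreme points of $\cB$. After this change, neither constant can be improved.
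\end{corollary}

\begin{proof}
For $v\in K$ we have $\phi_\cN(v)=\min_{\lambda\in\cB}\lambda^Tv/\|\lambda\|_1$. The minimum defining $\phi_\cB(v)$ is attained at an extreme point, so $\phi_\cN(v)\le\phi_\cB(v)/\ell$. The maximum in Theorem \ref{exact} is attained with $v(y,t)\in K$. Proposition \ref{distance} then gives the improved bound.

By \eqref{const}, the lower bound is attained for $v=w$. Next let $\lambda_0$ be an exposed point of $\cB$. Subtracting a multiple of $w$ from an exposing vector, we get $v_0\in K$ such that $\lambda^Tv_0$ vanishes on $\cB$ only at $\lambda_0$. Then $\phi_\cB(v_0+\epsilon w)=\epsilon$, and by compactness
\[
\frac{\phi_\cN(v_0+\epsilon w)}{\epsilon}=\min_{\lambda\in\cB}\frac{1+\lambda^Tv_0/\epsilon}{\|\lambda\|_1}\longrightarrow\frac1{\|\lambda_0\|_1}\qquad(\epsilon\downarrow0).
\]
Exposed points are dense among extreme points by Straszewicz's theorem, so $1/\ell$ is optimal.
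\end{proof}

For the second-order cone and $w=e_m$, the best ratio is therefore $2/(\sqrt{m-1}+1)$. Thus better constants alone cannot remove the dependence on the dimension.

\section{Optimal Conic Bounds for Radius of Robust Feasibility}

The distance in \eqref{old} is the value of a conic program with a single constraint in $K^*$ \cite[Theorem 3.2]{GJL}. At the other extreme, \eqref{primal} is exact, but writing it at the vertices of $Q_m$ takes $2^m$ constraints in $K$. We now determine the trade-off between size and accuracy.

\begin{definition}[\textbf{Universal scheme}]
A \emph{universal scheme of size $N$} in $\R^m$ assigns to each triple $(\oA,\ob,w)$ a program that minimizes or maximizes an affine function of finitely many variables $z$ subject to
\[
G_0(z)\in K',\qquad G_j(z)\in K\ \ (1\le j\le k),\qquad G_j(z)\in K^*\ \ (k<j\le N).
\]
The objective, the integer $k$, the affine maps $G_j$ and the closed convex cone $K'$ may depend arbitrarily on $(\oA,\ob,w)$, but not on $K$.

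The scheme has \emph{ratio $\tau$} if, for each proper cone $K$ and each $w\in\inte K$, there are $c_1,c_2>0$ with $c_1/c_2\ge\tau$ and the following property. For all feasible nominal data, the program and its conic dual have the same finite value $f$, and
\[
c_1|f|\le\rho(\oA,\ob)\le c_2|f|.
\]
We denote by $N_m(\tau)$ the least size of a universal scheme with ratio $\tau$.
\end{definition}

The program of \cite[Theorem 3.2]{GJL} with the base $\cB_w$ is a scheme of size one. As in \eqref{old}, the constants $c_1,c_2$ may depend on the cone. The dimension and complexity of $K'$ are unrestricted.

For $\tau\in[0,1]$ define
\begin{equation}\label{Psi}
\Psi(\tau)=\frac{1+\tau}2\ln(1+\tau)+\frac{1-\tau}2\ln(1-\tau)=\sum_{k\ge1}\frac{\tau^{2k}}{2k(2k-1)},
\end{equation}
so that $\tau^2/2\le\Psi(\tau)\le\tau^2\ln2$. Let $\nu(d,\tau)$ be the least number of points $u_j\in Q_d$ such that
\begin{equation}\label{norming}
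\max_j|u_j^T\lambda|\ge\tau\|\lambda\|_1\qquad\text{for all }\lambda\in\R^d .
\end{equation}
By comparing support functions, \eqref{norming} means that $\tau Q_d\subseteq\conv\{\pm u_j\}$. The next lemma is proved in the appendix.

\begin{lemma}\label{cube}
There is an absolute constant $\kappa_0$ such that, for $d\ge1$, $\tau\in(0,1]$ and $h=d\Psi(\tau)$,
\[
\frac{d\,e^h}{55(2+h)^4}\le\nu(d,\tau)\le\kappa_0\,d\,e^h(2+h)^4 .
\]
The upper bound is achieved, with probability at least $1/2$, by independent uniform points of $\{-1,1\}^d$.
\end{lemma}

\begin{theorem}[\textbf{Optimal lower/upper bounds for the RRF}]\label{optimal}
Let $m\ge3$, $\tau\in(0,1]$ and $h=m\Psi(\tau)$.
\begin{itemize}
\item[(a)] Let $u_1,\dots,u_\nu\in Q_m$ satisfy \eqref{norming}, and put
\[
f^*=\max\{\alpha\ge0:(y,t)\in W,\ v(y,t)\pm\alpha u_j\in K,\ j=1,\dots,\nu\}.
\]
Then $\tau f^*\le\rho(\oA,\ob)\le f^*$ for every proper cone $K$.
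\item[(b)] We have $\frac12\nu(m-2,\tau)\le N_m(\tau)\le2\nu(m,\tau)$. Hence, for an absolute constant $\kappa$,
\begin{equation}\label{size}
\frac{m\,e^{h}}{\kappa(2+h)^{4}}\le N_m(\tau)\le\kappa\,m\,e^{h}(2+h)^4 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Taking $\tau=m^{-1/2}$ shows that $O(m)$ constraints give the ratio $m^{-1/2}$ for every cone. For fixed $\tau$, the exact exponential growth rate of $N_m(\tau)$ is $\Psi(\tau)$. The lower bound is proved by adding to a cone one inequality that the program does not detect, an idea familiar from oracle lower bounds \cite{BGK,KN}.
\end{remark}

\begin{proof}
(a) Since $\tau Q_m\subseteq\conv\{\pm u_j\}\subseteq Q_m$ and $K$ is convex, both inequalities follow from \eqref{primal}.

(b) The program in (a) has a nonempty compact feasible set, and hence no duality gap \cite[Theorem 30.4]{Roc}. So $N_m(\tau)\le2\nu(m,\tau)$.

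For the lower bound, take a scheme of size $N$ and ratio $\tau$. Let $d=m-2$ and $\delta\in(0,1)$, and define
\[
K_0=\{(u,t_1,t_2)\in\R^d\times\R^2_+:\|u\|_\infty\le\delta(t_1+t_2)\},
\]
\[
w=(0_d,1,1),\qquad v^1=(0_d,1/\delta,1),\qquad v^2=(0_d,1,1/\delta).
\]
Each element of $K_0$ can be written as $(\delta(t_1+t_2)\hat u,t_1,t_2)$ with $\hat u\in Q_d$. We call $\hat u$ its \emph{direction}, taking $\hat u=0_d$ at the origin. Let $P_i$ be the program assigned to $(0,-v^i,w)$ with $n=1$, and let $f_i$ be its value for $K=K_0$. We may assume $|f_1|\ge|f_2|$; otherwise exchange the indices $1$ and $2$ below.

\emph{Step 1: the programs determine $2N$ directions.} The dual multiplier of a constraint in $K$ lies in $K^*$, and that of a constraint in $K^*$ lies in $K$. So primal-dual feasibility for $P_i$ requires $N$ vectors to lie in $K$ and $N$ vectors to lie in $K^*$. The remaining conditions do not involve $K$.

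For $K=K_0$ and $i=1,2$, choose a sequence of primal-dual feasible pairs whose two objective values tend to $f_i$. Pass to subsequences along which the directions of the $N$ vectors required to lie in $K_0$ converge. Denote the limits, for both programs together, by $u_1,\dots,u_{2N}\in Q_d$.

\emph{Step 2: an undetected inequality.} Let $\lambda\in\R^d$ with $\|\lambda\|_1=1$, and put $\mu=\max_j|u_j^T\lambda|\le1$. We claim that
\begin{equation}\label{claim}
\tau\le(\mu+\delta)(1+\delta).
\end{equation}
This is clear if $\mu=1$. Otherwise take $\theta\in(\mu,1)$ and set
\[
K_1=\{(u,t_1,t_2)\in K_0:\lambda^Tu\le\delta(\theta t_1+t_2)\}.
\]
This is a proper cone with $w,v^1,v^2$ in its interior. It contains every element of $K_0$ whose direction satisfies $\lambda^T\hat u\le\theta$, and $K_0^*\subseteq K_1^*$. Hence the pairs from Step 1 are eventually primal-dual feasible for $K=K_1$. By weak duality, $P_i$ also has the value $f_i$ for $K=K_1$.

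\emph{Step 3: the radii for $K_1$.} We use \eqref{margin} and \eqref{const}. If $v^1+\alpha Q_m\subseteq K_1$, then $(\alpha\,\mathrm{sign}\lambda,1/\delta,1)\in K_1$, so $\alpha\le\theta+\delta$. Thus $\rho(0,-v^1)\le\theta+\delta$.

Now let $\alpha=1/(1+\delta)$. Every $(u,t_1,t_2)\in v^2+\alpha Q_m$ satisfies $t_1\ge0$ and
\[
\delta t_2\ge1-\delta\alpha=\alpha\ge\|u\|_\infty\ge\lambda^Tu ,
\]
so it lies in $K_1$. Thus $\rho(0,-v^2)\ge1/(1+\delta)$. The constants of the scheme for $(K_1,w)$ therefore satisfy
\[
c_1|f_1|\le\theta+\delta,\qquad c_2|f_1|\ge c_2|f_2|\ge\frac1{1+\delta}.
\]
So $\tau\le c_1/c_2\le(\theta+\delta)(1+\delta)$. Letting $\theta\downarrow\mu$ proves \eqref{claim}.

\emph{Step 4: passing to the limit.} The points $u_j$ depend on $\delta$ but not on $\lambda$. Let $\delta\downarrow0$ along a sequence on which they converge. By \eqref{claim}, their limits satisfy \eqref{norming}. Hence $2N\ge\nu(m-2,\tau)$.

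Finally, $m-2\ge m/3$ and $h-2\ln2\le(m-2)\Psi(\tau)\le h$. So \eqref{size} follows from Lemma \ref{cube}.
\end{proof}

\begin{corollary}[\textbf{Best ratio for a given size}]
Let $\tau^*(m,N)$ be the supremum of the ratios of universal schemes of size at most $N$. If $N/m\to\infty$ and $\ln N=o(m)$, then
\[
\tau^*(m,N)=(1+o(1))\sqrt{\frac{2\ln(N/m)}{m}} .
\]
\end{corollary}

\begin{proof}
Put $l=\ln(N/m)$. For large $l$, \eqref{size} gives $N_m(\tau)\le N$ when $m\Psi(\tau)=l-5\ln l$, and $N_m(\tau)>N$ when $m\Psi(\tau)=l+5\ln l$. Since $N_m$ is nondecreasing, $m\Psi(\tau^*)=(1+o(1))l=o(m)$. It remains to use $\Psi(\tau)\sim\tau^2/2$ as $\tau\to0$.
\end{proof}

\section{Radius of Robust Feasibility of SOCPs \& SDPs}

A program designed for a particular cone can be much smaller than a universal one. Our first result uses the standard treatment of interval uncertainty in a conic quadratic constraint \cite[Chapter 6]{BEN}.

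\begin{corollary}[\textbf{Computable exact formula for uncertain SOCPs}]\label{socp}
Let $J\subseteq\{1,\dots,m\}$. Suppose that $K$ is invariant under the sign change of each coordinate $i\in J$, and that $e_i\in K$ for $i\notin J$. Then
\[
\rho(\oA,\ob)=\max_{y,t,p,\alpha}\left\{\alpha\ \left|\ \begin{array}{l}
(y,t)\in W,\quad p\in K,\quad\alpha\ge0,\\
p_i\ge|v_i(y,t)|+\alpha\quad(i\in J),\\
p_i=v_i(y,t)-\alpha\quad(i\notin J)
\end{array}\right.\right\}.
\]
In particular, if $K$ is a product of second-order cones and orthants, the RRF is the value of one SOCP with $m+n+2$ variables.
\end{corollary}

\begin{proof}
By \eqref{primal}, it suffices to show that $v+\alpha Q_m\subseteq K$ if and only if a vector $p$ as above exists. Suppose that the inclusion holds. Take $p_i=|v_i|+\alpha$ for $i\in J$ and $p_i=v_i-\alpha$ otherwise. This vector arises from a vertex of the cube by sign changes in $J$, so $p\in K$.

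Conversely, given $p$, each $z\in v+\alpha Q_m$ satisfies $|z_i|\le p_i$ for $i\in J$ and $z_i\ge p_i$ otherwise. So $z$ is a convex combination of sign changes of $p$ in $J$, plus a nonnegative combination of the $e_i$ with $i\notin J$. Hence $z\in K$.

For the last statement, let $J$ consist of the coordinates that appear inside the norms.
\end{proof}

The corollary covers the cone used for support vector machines in \cite[Section 4]{GJL}, as well as products of $p$-norm cones.

We turn to SDPs. Let $m=q(q+1)/2$, and let $L:S^q\to\R^m$ be the standard isometry on symmetric matrices, which lists the entries $M_{ii}$ and $\sqrt2M_{ij}$ for $i<j$. The RRF depends on the choice of isometry, and this is the one used in \cite[Example 4.1]{GJL}. Put
\[
K=L(S^q_+),\qquad M(y,t)=L^{-1}(v(y,t)),\qquad\beta=1/\sqrt2,\qquad\gamma=1-\beta .
\]
For $G\succeq0$ let $\omega(G)=\max_{s\in\{-1,1\}^q}s^TGs$. Averaging over $s$ gives $\omega(G)\ge\Tr G$. We use three known results.
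\begin{itemize}
\item Nesterov's theorem \cite{Nes}, in dual form: for $G\succeq0$ there is a diagonal matrix $\Delta\succeq G$ with $\Tr\Delta\le\frac\pi2\omega(G)$.
\item Bri\"et, Regev and Saket \cite[Theorem 1.3]{BRS}: it is NP-hard to approximate $\omega(G)$, for $G\succeq0$, with any fixed ratio greater than $2/\pi$. They state this for the operator norm $\sqrt{\omega(G)}$.
\item Lee, Raghavendra and Steurer \cite[Corollary 1.2]{LRS}: if the cut polytope $\conv\{ss^T:s\in\{-1,1\}^q\}$ is a linear image of an affine section of $S^k_+$, then $k\ge2^{\Omega(q^{2/13})}$.
\end{itemize}
The relaxation in part (a) below follows the matrix cube approach of Ben-Tal and Nemirovski \cite{BN}, who also noted its connection with Nesterov's theorem.

\begin{theorem}[\textbf{Optimal tractable bounds for uncertain SDPs}]\label{sdp}
Let $K=L(S^q_+)$.
\begin{itemize}
\item[(a)] We have $f^*_{SDP}\le\rho(\oA,\ob)\le\frac\pi2f^*_{SDP}$, where
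\[
f^*_{SDP}=\max_{y,t,D,\alpha}\left\{\alpha\ \left|\ \begin{array}{l}
(y,t)\in W,\quad\alpha\ge0,\quad D\text{ diagonal},\\
M(y,t)\succeq\gamma\alpha I_q+\beta D,\quad D\succeq\alpha1_q1_q^T
\end{array}\right.\right\}.
\]
\item[(b)] For each fixed $\tau>2/\pi$, it is NP-hard to compute bounds for the RRF with ratio $\tau$. This holds even for $\oA=0$ and $\ob=-L(M)$ with $M$ rational and positive definite.
\item[(c)] Let $\cB$ be a compact base of $K^*$ such that $\rho(\oA,\ob)=\dist(0_{n+1},E(\oA,\ob,\cB))$ for all feasible data. If $\cB$ is a linear image of an affine section of $S^k_+$, then so is the cut polytope. In particular, $k\ge2^{\Omega(q^{2/13})}$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\Lambda\succeq0$ we have $\|L(\Lambda)\|_1=\gamma\Tr\Lambda+\beta\sum_{i,j}|\Lambda_{ij}|$. The vectors $L(\xi\xi^T)$ generate $K^*=K$. So, for $\alpha\ge0$,
\begin{align}
L(M)+\alpha Q_m\subseteq K
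&\iff\xi^TM\xi\ge\alpha(\gamma\|\xi\|^2+\beta\|\xi\|_1^2)\ \text{ for all }\xi\in\R^q\label{quad}\\
&\iff M\succeq\alpha(\gamma I_q+\beta ss^T)\ \text{ for all }s\in\{-1,1\}^q.\label{vertex}
\end{align}
This is an instance of Rohn's vertex criterion for interval matrices \cite{Rohn}.

(a) If $D\succeq\alpha1_q1_q^T$ is diagonal, conjugation by $\mathrm{diag}(s)$ gives $D\succeq\alpha ss^T$ for every sign vector $s$. So $f^*_{SDP}\le\rho(\oA,\ob)$ by \eqref{primal} and \eqref{vertex}.

For the other inequality, we may assume that $\alpha=\rho(\oA,\ob)>0$. Let $(y,t)$ be optimal in \eqref{primal}, and put $R=(M(y,t)-\gamma\alpha I_q)/\beta$. By \eqref{vertex}, $R\succeq\alpha ss^T$ for all $s$. Averaging gives $R\succeq\alpha I_q$, and Schur complements give $\omega(R^{-1})\le1/\alpha$. Nesterov's theorem provides a diagonal $\Delta\succeq R^{-1}$ with $\Tr\Delta\le\pi/(2\alpha)$. Then $D=\Delta^{-1}$ satisfies $D\preceq R$ and $1_q^TD^{-1}1_q\le\pi/(2\alpha)$. The latter means $D\succeq(2\alpha/\pi)1_q1_q^T$. So $(y,t,D,2\alpha/\pi)$ is feasible.

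(b) Let $G\succeq0$ be a nonzero rational matrix of order $p$, and fix a positive integer $k$. Put
\[
G'=G+\frac{\Tr G}{kp}I_p,\qquad M=I_k\otimes(G')^{-1}.
\]
Then $\omega(G)\le\omega(G')\le(1+1/k)\omega(G)$. Moreover,
\[
\max_{\xi\ne0}\frac{\|\xi\|_1^2}{\xi^TM\xi}=\omega(M^{-1})=k\,\omega(G'),\qquad
\max_{\xi\ne0}\frac{\|\xi\|^2}{\xi^TM\xi}\le\Tr G'\le\omega(G').
\]
Using \eqref{margin}, \eqref{const}, \eqref{quad} and $\gamma<\beta$, we obtain
\[
\omega(G)\le\frac1{\beta k\,\rho(0,-L(M))}\le(1+1/k)^2\omega(G).
\]
So bounds for the RRF with ratio $\tau$ give bounds for $\omega(G)$ with ratio $\tau(1+1/k)^{-2}$. This exceeds $2/\pi$ for a large fixed $k$, and \cite{BRS} applies.

(c) By \eqref{const}, the concave functions $\phi_\cB$ and $\phi_\cN$ agree on $K$. They therefore have the same superdifferential at the interior point $L(I_q)$. This says that the trace has the same set of minimizers on $L^{-1}(\cB)$ as on $L^{-1}(\cN)$.

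If $\Lambda\succeq0$, then $|\Lambda_{ij}|\le(\Lambda_{ii}+\Lambda_{jj})/2$, so $\|L(\Lambda)\|_1\le(\gamma+\beta q)\Tr\Lambda$. Equality holds exactly when the Gram vectors of $\Lambda$ agree up to sign, that is, when $\Lambda$ is a multiple of some $ss^T$. The common set of minimizers is thus the cut polytope scaled by $1/(q(\gamma+\beta q))$. It is obtained from a representation of $\cB$ by adding one linear equation, and \cite{LRS} applies.
\end{proof}

\begin{example}
In \cite[Example 4.1]{GJL}, $q=2$, $L(M)=(M_{11},\sqrt2M_{12},M_{22})$ and
\[
M(y,t)=\begin{bmatrix}t&-y_2\\-y_2&t-y_1\end{bmatrix}.
\]
The general bounds there give $\rho(\oA,\ob)\in[1/3,\sqrt2]$, and a direct argument narrows this to $[1/2,1]$. We show that $\rho(\oA,\ob)=\sqrt{2/5}$.

For $(y,t)=(-1,0,3)/\sqrt{10}$ and $\alpha=\sqrt{2/5}$,
\[
M(y,t)-\alpha(\gamma I_2+\beta ss^T)=\frac1{\sqrt{10}}\begin{bmatrix}1&\pm\sqrt2\\\pm\sqrt2&2\end{bmatrix}\succeq0,
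\]
so the radius is at least $\sqrt{2/5}$. On the other hand, the vectors $(2,\pm2,1)/5$ lie in $K^*$ and have $\ell_1$-norm one. Their midpoint $\lambda$ belongs to $\cN$, and $(\oA^T\lambda,-\ob^T\lambda)=(1,0,3)/5$ has norm $\sqrt{2/5}$. Theorem \ref{exact} gives the reverse inequality.
\end{example}

\section{Conclusions}

The RRF of a linear conic program equals the distance from the origin to the epigraphical set of the $\ell_1$-base. For general cones, we determined the number of cone constraints needed for a prescribed ratio, up to a factor polynomial in $2+h$. For SOCPs the radius is exactly computable, and for SDPs the threshold of tractability is the ratio $2/\pi$.

Two questions remain open here. The points $u_j$ in Theorem \ref{optimal} depend only on $m$ and $\tau$, but we choose them at random, and an explicit choice with the same leading constant would be useful. Also, Theorem \ref{sdp}(c) concerns only exact formulas. We have not proved an unconditional size bound for SDPs that achieve a fixed ratio above $2/\pi$.

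\appendix
\section*{Appendix: Proof of Lemma \ref{cube}}

The role of $\Psi$ for random sign polytopes goes back to Dyer, F\"uredi and McDiarmid \cite{DFM}, and inclusions with unspecified absolute constants were obtained in \cite{GH}. Our upper bound uses the $\varepsilon$-net theorem in the manner of Nasz\'odi \cite{Nas}. Our lower bound uses the entropy method for partial colourings due to Beck and Spencer; see \cite{Spe}.

Let $\sigma$ be uniform on $\{-1,1\}^d$, and let $H(p)=-p\ln p-(1-p)\ln(1-p)$. Then $\Psi(x)=\ln2-H((1-x)/2)$ and $H(p)\le p\ln(e/p)$. The function $H$ is subadditive, being concave with $H(0)=0$.

\begin{proof}[Proof of the upper bound]
We first show that, for an absolute constant $c_0\in(0,1)$ and all $\lambda\in\R^d$,
\begin{equation}\label{depth}
\Pb(\sigma^T\lambda\ge\tau\|\lambda\|_1)\ge\varepsilon:=c_0\,e^{-h}(2+h)^{-5/2}.
\end{equation}
By symmetry we may assume $\lambda\ge0$. For an integer $0\le j\le d(1-\tau)/2$, let $\Omega_j$ be the event that $\sigma$ has exactly $j$ negative entries. The standard binomial estimate \cite[Chapter 10, Lemma 7]{MS} gives
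\begin{equation}\label{slice}
\Pb(\Omega_j)\ge e^{-d\Psi(1-2j/d)}/\sqrt{2d},
\end{equation}
which is also trivially true for $j=0$. We claim that
\begin{equation}\label{cond}
\Pb(\sigma^T\lambda\ge\tau\|\lambda\|_1\mid\Omega_j)\ge\max\{j,1\}/(40d).
\end{equation}

Put $z_i=\lambda_i-\|\lambda\|_1/d$ and $X=\sum_{i:\sigma_i=-1}z_i$, and condition on $\Omega_j$. Then $\sigma^T\lambda=(1-2j/d)\|\lambda\|_1-2X$, so it suffices to bound $\Pb(X\le0)$ from below. This probability is $1$ if $j=0$ or $z=0$. Otherwise let $p=j/d\in(0,1/2]$. We have $\Ex X=0$ and
\[
\Ex X^2=\frac{j(d-j)}{d(d-1)}\|z\|^2\ge\frac p2\|z\|^2 .
\]
The mean of a convex function of a sum sampled without replacement is at most its mean under sampling with replacement \cite[Theorem 4]{Hoe}. Hence
\[
\Ex X^4\le p\sum_iz_i^4+3p^2\|z\|^4\le\frac52p\|z\|^4 .
\]
Since $\Ex X=0$, the Cauchy--Schwarz inequality gives $(\Ex|X|)^2\le4\,\Ex X^2\,\Pb(X\le0)$. H\"older's inequality gives $(\Ex X^2)^3\le(\Ex|X|)^2\,\Ex X^4$. So $\Pb(X\le0)\ge(\Ex X^2)^2/(4\Ex X^4)\ge p/40$, which proves \eqref{cond}.

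\emph{Case 1: $\tau>1/4$ or $d<256$.} Since $h\ge d\tau^2/2$, we have $d\le128(2+h)$. Take $j=\lfloor d(1-\tau)/2\rfloor$ and $a=(1-\tau)/2-j/d\in[0,1/d)$. Subadditivity gives
\[
d\Psi(1-2j/d)-h\le dH(a)\le\ln(ed).
\]
By \eqref{slice} and \eqref{cond}, the probability in \eqref{depth} is at least $e^{-h}/(40\sqrt2\,e\,d^{5/2})$, as required.

\emph{Case 2: $\tau\le1/4$ and $d\ge256$.} Let $\eta=1/(d\tau+\sqrt d)$, so that $d\eta\ge1$ and $\tau+4\eta\le1/2$. At least $d\eta$ integers $j$ satisfy $\tau\le1-2j/d\le\tau+4\eta$, and each has $j\ge d/4$. Since $\Psi'(x)\le2x$ on $[0,1/2]$, each also satisfies
\[
d\Psi(1-2j/d)-h\le8d\tau\eta+16d\eta^2\le24 .
\]
Summing over these $j$, the probability in \eqref{depth} is at least
\[
\frac{d\eta\,e^{-h-24}}{160\sqrt{2d}}=\frac{e^{-h-24}}{160\sqrt2\,(1+\tau\sqrt d)}\ge\frac{e^{-h-24}}{160\sqrt2\,(1+\sqrt{2h})}.
\]
This completes the proof of \eqref{depth}.

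Half-spaces of $\R^d$ have VC-dimension $d+1$. By the $\varepsilon$-net theorem (\cite{HW}; see \cite[Lemma 3.2]{Nas}), a sample of $O(d\varepsilon^{-1}\ln\varepsilon^{-1})$ independent copies of $\sigma$ meets, with probability at least $1/2$, every half-space of probability at least $\varepsilon$. By \eqref{depth}, such a sample satisfies \eqref{norming}. Its size is $O(d\,e^h(2+h)^{7/2})$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $u_1,\dots,u_\nu\in Q_d$ satisfy \eqref{norming}. They span $\R^d$, so $\nu\ge d$. Put
\[
\eta=\frac1{2+h},\qquad\theta=(1-\eta)\tau,\qquad g=d\Psi(\theta)\le h .
\]
Comparing the series \eqref{Psi} term by term gives
\[
h-g\le d\tau^2\big(\Psi(1)-\Psi(1-\eta)\big)\le2hH(\eta/2)\le\ln(2e/\eta).
\]
Hence
\begin{equation}\label{gh}
e^g\ge\frac{e^h}{2e(2+h)} .
\end{equation}
If $g<1$, then $e^h\le2e^2(2+h)$, and the lower bound follows from $\nu\ge d$. So assume $g\ge1$, and put $x=e^{-g}$.

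Let $Y_j$ be the integer nearest to $u_j^T\sigma/(2\theta d)$, with ties rounded up. Since $\Ex e^{a u_j^T\sigma}\le(\cosh a)^d$ for all real $a$, Chernoff's bound gives
\[
\Pb(|u_j^T\sigma|\ge sd)\le2e^{-d\Psi(s)}\qquad(0\le s\le1).
\]
The probability is zero for $s>1$. By convexity, $\Psi(l\theta)\ge l\Psi(\theta)$ whenever $l\ge1$ and $l\theta\le1$. So $\Pb(|Y_j|\ge k)\le2x^{2k-1}$ for $k\ge1$, and $\Ex|Y_j|\le2x/(1-x^2)$.

Apply Gibbs' inequality with the distribution $\frac{1-x}{1+x}x^{|k|}$ on $\mathbb Z$. It shows that the Shannon entropy of $Y_j$ is at most
\[
\ln\frac{1+x}{1-x}+g\,\Ex|Y_j|\le(1+g)\frac{2x}{1-x^2}\le5ge^{-g}.
\]

Suppose that $5\nu ge^{-g}<\eta^2d/2$. Then $(Y_1,\dots,Y_\nu)$ has entropy less than $\eta^2d/2$. So it is constant on a set $\mathcal A\subseteq\{-1,1\}^d$ with $\Pb(\mathcal A)>e^{-\eta^2d/2}$.

Let $k$ be the Hamming distance between $\mathcal A$ and $-\mathcal A$, and let $\mu$ be the mean Hamming distance from $\sigma$ to $\mathcal A$. The bounded differences inequality \cite{McD} bounds the probability that this distance deviates from $\mu$ by at least $s$, in a given direction, by $e^{-2s^2/d}$. Therefore
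\[
\Pb(\mathcal A)^2=\Pb(\mathcal A)\,\Pb(-\mathcal A)\le e^{-2\mu^2/d}\,e^{-2\max\{k-\mu,0\}^2/d}\le e^{-k^2/d},
\]
and so $k<\eta d$. Thus there are $\sigma',\sigma''\in\mathcal A$ that differ in more than $(1-\eta)d$ coordinates.

Let $\lambda=(\sigma'-\sigma'')/2$, so that $\|\lambda\|_1>(1-\eta)d$. Each $Y_j$ takes the same value at $\sigma'$ and $\sigma''$. Hence
\[
|u_j^T\lambda|\le\theta d<\tau\|\lambda\|_1\qquad\text{for all }j,
\]
which contradicts \eqref{norming}. Consequently, by \eqref{gh} and $g\le2+h$,
\[
\nu\ge\frac{\eta^2d\,e^g}{10g}\ge\frac{d\,e^h}{20e(2+h)^4}\ge\frac{d\,e^h}{55(2+h)^4}.\qedhere
\]
\end{proof}

\end{document}
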